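\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=20mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Momentum Acceleration in Non-Convex Learning is Unstable under Bounded Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a convex objective with condition number $\kappa$, the underdamped Langevin diffusion behind Stochastic Gradient Hamiltonian Monte Carlo (SGHMC) mixes in time $\sqrt\kappa$, while the overdamped diffusion needs time $\kappa$. The second estimate survives bounded non-convex perturbations, by the Holley--Stroock principle. We prove that the first does not. Adding to a quadratic a single cosine, small together with all its derivatives, can raise the mixing time to order $\kappa^{1-\varepsilon}$ at every value of the friction. We determine, up to constants, the worst-case mixing time over bounded Lipschitz perturbations of strongly convex objectives. We also show that acceleration is stable under all bounded perturbations if and only if the dimension is one. In empirical risk minimization with $n$ samples, statistical fluctuation alone can reduce the gain from momentum from $\sqrt\kappa$ to $n^{1/4}$.
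\end{abstract}

\section{Introduction}

All random elements below live on one probability space $(\Omega,\mathcal F,P)$, with expectation $E$. In non-convex learning one wants to minimize a population risk $F$, but only the empirical risk $F_{\mathbf z}$ of a sample $\mathbf z=(z_1,\dots,z_n)$ is available:
$$F(x):=E[f(x,Z)],\qquad F_{\mathbf z}(x):=\frac1n\sum_{i=1}^nf(x,z_i),\qquad x\in\R^d.$$
Global minimizers can be approached by sampling from the Gibbs law proportional to $e^{-\beta F_{\mathbf z}}$. Stochastic Gradient Langevin Dynamics (SGLD) does this by discretizing the overdamped diffusion
\begin{equation}\label{over}
dX_t=-\nabla F_{\mathbf z}(X_t)\,dt+\sqrt{2\beta^{-1}}\,dB_t .
\end{equation}
SGHMC \cite{cfg} adds momentum. It discretizes the underdamped diffusion with friction $\gamma>0$,
\begin{equation}\label{under0}
dV_t=-\gamma V_t\,dt-\nabla F_{\mathbf z}(X_t)\,dt+\sqrt{2\gamma\beta^{-1}}\,dB_t,\qquad dX_t=V_t\,dt .
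\end{equation}

The analyses in \cite{rrt}, \cite{ggz} and Chau and R\'asonyi \cite{cr} split the excess risk into a sampling error, a generalization error and the suboptimality of the Gibbs law. The last two terms are the same for both algorithms, and the first is estimated by comparison with the diffusion. In this theory, the case for momentum therefore rests on (\ref{under0}) reaching equilibrium sooner than (\ref{over}).

For convex objectives it does. If the Hessian has its spectrum in $[m,1]$ and $\kappa=1/m$, then (\ref{over}) relaxes in time $O(\kappa)$, and (\ref{under0}) with $\gamma=\sqrt m$ relaxes in time $O(\sqrt\kappa)$, in every dimension \cite{clw}. Perhaps the mildest departure from convexity is a perturbation of size $O(1/\beta)$. It creates no barrier above the thermal scale, and it changes the Gibbs density by a bounded factor. By the Holley--Stroock principle \cite{hs}, it changes the relaxation time of (\ref{over}) by a bounded factor too. We ask whether the acceleration of (\ref{under0}) survives such a perturbation, when the friction may be tuned to the perturbed objective.

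The answer is yes in dimension one and no in all other dimensions. In high dimension almost the whole gain can be lost. The reason is that the perturbation passes the momentum of the slow direction to the stiff directions, which act as a heat bath. The landscape then supplies a friction of its own, and lowering $\gamma$ does not remove it. The results are stated in Section \ref{sec_main} and compared with the literature in Section \ref{sec_related}. Sections \ref{sec_proof} and \ref{sec_tech} contain the proofs.

\emph{Notation and conventions.} We multiply $X$ and $V$ by $\sqrt\beta$ and put $U(x):=\beta F_{\mathbf z}(x/\sqrt\beta)$. This leaves time, friction and Hessian bounds unchanged, and turns (\ref{under0}) into
\begin{equation}\label{under}
dV_t=-\gamma V_t\,dt-\nabla U(X_t)\,dt+\sqrt{2\gamma}\,dB_t,\qquad dX_t=V_t\,dt .
\end{equation}
Its generator is $\cL$, its semigroup is $(P_t)$, and its invariant law is $\pi\propto e^{-U(x)-\|v\|^2/2}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and $(\cdot,\cdot)$ and $\|\cdot\|_2$ for those of $L^2$. Set
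\begin{align*}
\trel(U,\gamma)&:=\inf\{t:\ \|P_tg\|_2\le\tfrac12\|g\|_2\text{ for all centered }g\in L^2(\pi)\},\\
\tmix(U,\gamma)&:=\inf\{t:\ \textstyle\sup_H|\mu P_t(H)-\pi(H)|\le\frac14\text{ for all probability measures }\mu\le2\pi\}.
\end{align*}
The Cauchy--Schwarz inequality gives $\tmix\le\trel$. We prove lower bounds for $\tmix$ and upper bounds for $\trel$, so each result holds for both. For $K>0$, the process $(KX_{t/K},V_{t/K})$ solves (\ref{under}) with potential $U(\cdot/K)$ and friction $\gamma/K$. Hence
\begin{equation}\label{scale}
\tmix(U,\gamma)=K^{-1}\,\tmix\big(U(\cdot/K),\gamma/K\big),
\end{equation}
and likewise for $\trel$. Positive constants $c,C$ may change from line to line.

\section{Assumptions and main results}\label{sec_main}

We work with potentials $U=U_0+W$ that satisfy the next three conditions.

\begin{assumption}\label{as_smooth}
The functions $U_0$ and $W$ are smooth, and each of their derivatives of order at least two is bounded. No estimate below depends on these bounds.
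\end{assumption}

\begin{assumption}[Convex part]\label{as_convex}
For some $m>0$ we have $\nabla^2U_0\ge mI$.
\end{assumption}

\begin{assumption}[Perturbation]\label{as_pert}
For some $a,G\ge0$ we have $|W|\le a$ and $\|\nabla W\|\le G$.
\end{assumption}

The main lower bound applies to every quadratic whose spectrum has no large gaps.

\begin{assumption}[Dense spectrum]\label{as_dense}
The matrix $A$ is symmetric, its spectrum lies in $[m,1]$ and contains $m$, and every closed subinterval of $[\sqrt m,1]$ of length $m^2$ contains an eigenvalue of $A^{1/2}$.
\end{assumption}

\begin{remark}
Under Assumptions \ref{as_smooth}--\ref{as_pert}, the overdamped diffusion has spectral gap at least $e^{-2a}m$, whatever $G$ is. Assumption \ref{as_dense} holds, for instance, for $A=mI+(1-m)L/4$, where $L$ is the Laplacian of a path with $d\ge2m^{-2}$ vertices. The eigenvalues of this matrix are $m+(1-m)\sin^2(\pi j/(2d))$, $0\le j<d$.
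\end{remark}

Our main result is that one cosine is enough to remove the acceleration.

\begin{theorem}\label{thm_cos}
For every $\varepsilon\in(0,1/2]$ there is $c(\varepsilon)>0$ with the following property. Let $A$ satisfy Assumption \ref{as_dense} and let $\sqrt m\le K\le m^\varepsilon$. Then there is $q\in\R^d$ with $\|q\|\le K$ such that, for every $a\in[-1,1]$, the potential
$$U(x)=\tfrac12\langle x,Ax\rangle+a\cos\langle q,x\rangle$$
satisfies
$$\inf_{\gamma>0}\tmix(U,\gamma)\ \ge\ c(\varepsilon)\,\frac{a^2K}{m}.$$
\end{theorem}
\begin{proof}
See Section \ref{sec_cos}.
\end{proof}

Take $a=K=m^\varepsilon$ and let $m\to0$. The perturbation tends to zero uniformly, as does each of its derivatives, and the ratio of the Gibbs density to the Gaussian density tends to one uniformly. Yet the best mixing time jumps from order $\sqrt\kappa$ to at least $c(\varepsilon)\kappa^{1-3\varepsilon}$.

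The next result identifies the worst case over the whole class.

\begin{theorem}\label{thm_worst}
There are absolute constants $c,C>0$ such that, under Assumptions \ref{as_smooth}--\ref{as_pert},
$$\trel(U,\sqrt m+G)\le Ce^{2a}\Big(\frac1{\sqrt m}+\frac Gm\Big).$$
Conversely, for all $m>0$, $G\ge0$ and $0<a\le1$, there are a dimension $d$ and a potential $U$ satisfying these assumptions for which
$$\inf_{\gamma>0}\tmix(U,\gamma)\ge c\,a^2\Big(\frac1{\sqrt m}+\frac Gm\Big).$$
\end{theorem}
\begin{proof}
See Section \ref{sec_worst}.
\end{proof}

Thus, for fixed $a$, a dimension-free bound of order $m^{-1/2}$ holds exactly when $G=O(\sqrt m)$. Allowing the constant to depend on $d$ does not restore a Holley--Stroock principle, except on the line.

\begin{theorem}\label{thm_dim}
\begin{enumerate}
\item[(i)] Let $d=1$. Under Assumptions \ref{as_smooth}--\ref{as_pert}, $\trel(U,\sqrt m)\le C(a)/\sqrt m$, where $C(a)$ depends on $a$ only.
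\item[(ii)] Let $d\ge2$ and $U_0(x)=m\|x\|^2/2$. For all $a>0$ and $T>0$ there is a smooth periodic $W$ with $0\le W\le a$ such that $\inf_{\gamma>0}\tmix(U_0+W,\gamma)\ge T/\sqrt m$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec_dim}.
\end{proof}

In a learning problem the perturbation can be produced by the sample itself.

\begin{corollary}\label{cor}
Let $A$ satisfy Assumption \ref{as_dense}, and let $\beta>0$, $\varepsilon\in(0,1/2]$ and $m^{-4\varepsilon}\le n\le m^{-2}$, with $n$ larger than an absolute constant. There are a data distribution and a non-negative loss with $2$-Lipschitz gradient such that the population risk is $\frac12\langle x,Ax\rangle$ plus a constant, and the following holds with probability at least $3/4$ over an i.i.d.\ sample of size $n$. The spectral gap of (\ref{over}) is within a factor $e^2$ of its population value $m$, while the mixing time of (\ref{under0}), minimized over $\gamma$, lies between $c(\varepsilon)\kappa n^{-1/4}$ and $C\kappa n^{-1/4}$.
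\end{corollary}
\begin{proof}
Take $q$ from Theorem \ref{thm_cos} with $K=n^{-1/4}$. Let $Z$ be uniform on $\{-1,1\}$ and put
$$f(x,z):=\tfrac12\langle x,Ax\rangle+\frac{\sqrt n}{2\beta}\Big(1+z\cos\big(\sqrt\beta\langle q,x\rangle\big)\Big).$$
Up to an additive constant, $U$ is the potential of Theorem \ref{thm_cos} with $a=\sum_iz_i/(2\sqrt n)$. By the central limit theorem, $1/10\le|a|\le1$ with probability at least $3/4$ for large $n$. Now apply the Holley--Stroock principle and Theorems \ref{thm_cos} and \ref{thm_worst}.
\end{proof}

In this example the full acceleration requires $n$ of order $\kappa^2$. That is also the sample size at which the empirical risk becomes convex.

\section{Related work and our contributions}\label{sec_related}

Non-asymptotic risk bounds for SGLD in the dissipative setting go back to \cite{rrt}. The view of the empirical risk as a uniformly small perturbation of the population risk is central in \cite{zlc}. For SGHMC, risk bounds were proved in \cite{ggz}, and the comparison with the diffusion was made uniform in time in \cite{cr}. Both papers rely on the contraction theorem of \cite{egz}, and both point to the faster convergence of the underdamped diffusion as a reason to use momentum.

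The dimension-free rate $\sqrt m$ for convex potentials is due to Cao, Lu and Wang \cite{clw}, who built on \cite{aamn}. Their estimate covers non-convex potentials too, but it deteriorates once the negative part of the Hessian exceeds $m$. Eberle and L\"orler \cite{el1} showed that a square root is the largest possible gain. Acceleration has since been proved for some non-convex field theories, see \cite{bdl}.

Two obstructions are well known. High barriers slow down both diffusions, by Kramers' law. Standard discretizations can fail to accelerate even on strongly convex potentials \cite{br,sh}. Our examples have no high barriers, and the obstruction is present in continuous time.

The mechanisms we use are familiar in statistical mechanics. Many harmonic oscillators act as a heat bath \cite{fkm,zw} and can exert friction on a moving particle \cite{bdb}. Baths with rational spectral density have a Markovian description \cite{eprb}. In a one-dimensional periodic potential, by contrast, fast particles stay ballistic as the friction vanishes \cite{hp}. The variance bound in Lemma \ref{lem_var} is of Kipnis--Varadhan type, see \cite{klo}. The energy is used as a slow observable in \cite{el2}, as it is in Lemma \ref{lem_mix}. Theorem \ref{thm_dim}(i) uses a modified norm in the manner of \cite{dms}, and Theorem \ref{thm_dim}(ii) uses the Boltzmann--Grad limit of the Lorentz gas \cite{ga,sp}.

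To our knowledge, the following are new.
\begin{itemize}
\item A nearly overdamped lower bound, valid at all frictions, for an explicit potential whose Gibbs density is almost Gaussian.
\item The worst-case order $m^{-1/2}+G/m$. The upper bound is a short consequence of \cite{clw}. The point is that it cannot be improved.
\item The dichotomy between $d=1$ and $d\ge2$. The one-dimensional bound needs neither periodicity nor any control of the derivatives of $W$.
\item The method behind Theorem \ref{thm_cos}. We identify the law of one projection of the weakly damped diffusion with the law of a projection of a system with friction of order one. No stability estimate for the possibly chaotic trajectories enters the constants.
\end{itemize}

\section{Proofs}\label{sec_proof}

Let $\mathcal C$ be the class of smooth functions whose derivatives of all orders grow at most polynomially. Every diffusion below has additive noise and a drift whose derivatives are bounded. Its semigroup therefore preserves $\mathcal C$, and $\mathcal C$ is a core for its generator in $L^2$.

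\subsection{A space-time Poincar\'e inequality}

We recall the convex case of \cite[Theorem 2]{clw}, combined with the Gaussian Poincar\'e inequality in $v$. It is needed only for the upper bound in Theorem \ref{thm_worst}.

\begin{theorem}\label{thm_clw}
Let $U_0$ satisfy Assumptions \ref{as_smooth} and \ref{as_convex}, let $\pi_0\propto e^{-U_0(x)-\|v\|^2/2}$ and put $T=m^{-1/2}$. There is an absolute constant $C$ such that, for $g(t,x,v)$ of class $\mathcal C$ on $[0,T]\times\R^{2d}$,
$$\inf_{b\in\R}\|g-b\|_{L^2(dt\otimes\pi_0)}\le C\|\nabla_vg\|_{L^2(dt\otimes\pi_0)}+\frac C{\sqrt m}\big\|\partial_tg-\langle v,\nabla_xg\rangle+\langle\nabla U_0,\nabla_vg\rangle\big\|_{-1}.$$
Here $\|\cdot\|_{-1}$ is the $L^2$ norm in $(t,x)$ of the Gaussian $H^{-1}$ norm in $v$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm_cos}}\label{sec_cos}

The plan is as follows. After rescaling, the projection $s_t=\langle q,X_t\rangle$ has spread of order $m^{-1/2}$, and we show that it moves only diffusively. Its law depends on $A$, $q$ and $\gamma$ through a single spectral density. We choose $q$ so that this density dominates a fixed rational function (Lemma \ref{lem_spec}). The rational part is realized by a system with friction of order one, where a computation with Lie brackets bounds the displacement up to time $1/\gamma$ (Lemma \ref{lem_bath}). Time reversal extends the bound to all times (Lemma \ref{lem_long}). Constants in this subsection depend on $\varepsilon$ only.

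\begin{proof}
Apply (\ref{scale}), rename $A/K^2$ and $m/K^2$ as $A$ and $m$, and put $\Lambda:=1/K$. Then $m\le1$ and $\Lambda\ge m^{-\varepsilon}$. The least eigenvalue of $A^{1/2}$ is $\omega_0=\sqrt m$, and every closed subinterval of $[\sqrt m,\Lambda]$ of length $m^2$ contains an eigenvalue. We must find $q$ with $\|q\|\le1$ such that $\tmix\ge ca^2/m$.

For any $q$, the coordinate of $X$ along the lowest eigenvector has stationary density at most $e^2\sqrt m$, and its increment over time $t$ has $L^2$ norm at most $t$. Lemma \ref{lem_mix} gives
\begin{equation}\label{trivial}
\tmix\ge c/\sqrt m .
\end{equation}
So we may assume that $m\le1/4$, which forces $d\ge2$, and that $a^2/m$ exceeds any prescribed constant.

Fix an integer $l$ with $2\varepsilon(l-2)\ge1$, and put
$$\rho_l(\omega):=\frac{\omega^{2l}}{(1+\omega^2)^{2l}} .$$
Partition $(\sqrt m,\Lambda]$ into intervals $I_1,I_2,\dots$ with lengths in $[2m^2,4m^2]$. Choose an eigenvalue $\omega_j\in I_j$ of $A^{1/2}$ in each. Along unit eigenvectors for $\omega_0,\omega_1,\dots$, give $q$ the components
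\begin{equation}\label{defq}
q_0:=\frac12,\qquad q_j:=\omega_j\Big(2\theta\int_{I_j}\rho_l\Big)^{1/2},
\end{equation}
and let its other components vanish. The constant $\theta>0$ comes from Lemma \ref{lem_spec}, which also gives $\|q\|\le1$.

If $\gamma<m$, then $\tmix\ge c/\gamma\ge c/m$ by Lemma \ref{lem_mix}. For $\gamma\ge m$, start (\ref{under}) from $\pi$ and put $\Delta(t):=E[(s_t-s_0)^2]$. We claim that
\begin{equation}\label{diffusive}
a^2\Delta(t)\le C(1+t),\qquad t\ge0 .
\end{equation}
For $\gamma>1$ this follows from Lemma \ref{lem_var}(b), since $|(\langle q,v\rangle,\phi)|\le\|\nabla_v\phi\|_2$ for $\phi\in\mathcal C$. For $m\le\gamma\le1$, Lemmas \ref{lem_spec} and \ref{lem_bath} give $a^2\Delta(t)\le C(1+t+\gamma t^2)$. This proves (\ref{diffusive}) for $t\le1/\gamma$. It also shows that $a^2\gamma^2\int_0^\infty e^{-\gamma t}\Delta(t)\,dt\le C$, so Lemma \ref{lem_long} proves (\ref{diffusive}) for $t>1/\gamma$.

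Under $\pi$, the density of $s_0$ is at most $e^2$ times a Gaussian density with variance at least $1/(4m)$. It is therefore at most $C\sqrt m$. By (\ref{diffusive}), Lemma \ref{lem_mix} applies at time $t=ca^2/m\ge1$ when $c$ is small enough.
\end{proof}

Let $S$ be the spectral density of the stationary process $\langle q,X_t\rangle$ in the Gaussian case $a=0$. We normalize it so that the covariance function is $R(t)=\int e^{i\xi t}S(\xi)\,d\xi$.

\begin{lemma}\label{lem_spec}
There is $\theta>0$, depending only on $l$, such that the vector (\ref{defq}) satisfies $\|q\|\le1$ and, for all $\gamma\in[m,1]$,
\begin{equation}\label{split}
S=\theta\rho_l+S_2,\qquad S_2\ge0,\qquad\int\xi^2S_2(\xi)\,d\xi\le1,\qquad\int_{|\xi|>2}S_2(\xi)\,d\xi\le\gamma .
\end{equation}
\end{lemma}
\begin{proof}
We have $\|q\|^2\le\frac14+2\theta\int_0^\infty(1+\omega)^2\rho_l$, which is at most $1$ for small $\theta$. When $a=0$, the eigencoordinates are independent damped oscillators. Therefore $S=S_0+\theta S_1$, where
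$$S_0(\xi)=\frac{p(\sqrt m,\xi)}{4m},\qquad S_1(\xi)=\sum_{j\ge1}2p(\omega_j,\xi)\int_{I_j}\rho_l,\qquad p(\omega,\xi):=\frac1\pi\,\frac{\gamma\omega^2}{(\omega^2-\xi^2)^2+\gamma^2\xi^2}.$$
We will prove that
\begin{equation}\label{close}
|S_1(\xi)-\rho_l(\xi)|\le C\gamma(1+\xi^2)^{-2}.
\end{equation}
This is enough. Indeed, $S_0(\xi)\ge\frac\gamma{4\pi}(1+\xi^2)^{-2}$, so for small $\theta$ the function $S_2:=S-\theta\rho_l$ lies between $0$ and $2S_0$. Moreover, $\int\xi^2S_0=q_0^2=1/4$ because velocities have unit variance, and $2S_0(\xi)\le\gamma\xi^{-4}$ for $|\xi|>2$.

For an integer $k\ge2$, put $\widetilde\rho_k(\xi):=\int_\R p(\omega,\xi)\rho_k(\omega)\,d\omega$ and
$$\Phi(w):=\int_\R\frac{\omega^2\rho_k(\omega)}{\omega^2-w^2}\,d\omega=\int_\R\frac{\omega\rho_k(\omega)}{\omega-w}\,d\omega,\qquad\operatorname{Im}w>0 .$$
By the residue theorem, $\Phi$ extends to a rational function whose only pole is $-i$. The first integral shows that $\Phi(iy)=O(y^{-2})$ as $y\to\infty$, and that $\Phi(iy)-\Phi(0)=O(y^2)$ as $y\downarrow0$. Hence $|\Phi'(w)|\le C|w|(1+|w|)^{-4}$ on the closed upper half-plane. The derivative of $z\mapsto\Phi(\sqrt z)$ is thus bounded by $C(1+|z|)^{-2}$ in the first quadrant. For $\xi>0$, direct computation and the Plemelj formula give
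$$\pi\xi\,\widetilde\rho_k(\xi)=\operatorname{Im}\Phi\big(\sqrt{\xi^2+i\gamma\xi}\big),\qquad\pi\xi\,\rho_k(\xi)=\operatorname{Im}\Phi(\xi).$$
Integrating the derivative from $\xi^2$ to $\xi^2+i\gamma\xi$, we obtain
\begin{equation}\label{smooth}
|\widetilde\rho_k(\xi)-\rho_k(\xi)|\le C_k\gamma(1+\xi^2)^{-2},\qquad\text{and so}\qquad\widetilde\rho_k(\xi)\le C_k(1+\xi^2)^{-2}.
\end{equation}

It remains to compare $S_1$ with $\widetilde\rho_l$. If $|\omega|\le\sqrt m$ or $|\omega|>\Lambda$, then $\rho_1(\omega)\le m^{2\varepsilon}$, and so $\rho_l=\rho_1^{l-2}\rho_2\le m\rho_2$. These frequencies contribute at most $m\widetilde\rho_2$ to $\widetilde\rho_l$. For $\omega\ge\sqrt m$, the cases $|\xi|\ge\omega/2$ and $|\xi|<\omega/2$ give
$$|\partial_\omega\log p|\le\frac2\omega+\frac{4\omega|\omega^2-\xi^2|}{(\omega^2-\xi^2)^2+\gamma^2\xi^2}\le\frac2\omega+\max\Big\{\frac4\gamma,\frac{16}{3\omega}\Big\}\le\frac8m .$$
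Thus $|p(\omega_j,\xi)-p(\omega,\xi)|\le Cm\,p(\omega,\xi)$ for $\omega\in I_j$. Altogether $|S_1-\widetilde\rho_l|\le m\widetilde\rho_2+Cm\widetilde\rho_l$. Since $m\le\gamma$, (\ref{close}) follows from (\ref{smooth}).
\end{proof}

\begin{lemma}\label{lem_bath}
If (\ref{split}) holds, $\gamma\le1$ and $|a|\le1$, then $a^2\Delta(t)\le C(1+t+\gamma t^2)$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Write $w(s):=a\cos s$.

\emph{Step 1: the law of $(s_t)$ is determined by $S$ and $a$.} Consider any system of the form
\begin{equation}\label{general}
d\zeta_t=Q\big(\zeta_t+w'(s_t)e\big)\,dt+\Sigma\,dB_t,\qquad s_t=\langle e,\zeta_t\rangle,\qquad Q+Q^\top=-\Sigma\Sigma^\top,
\end{equation}
started from its invariant law, which is proportional to $\exp(-\|\zeta\|^2/2-w(\langle e,\zeta\rangle))$. Equation (\ref{under}) has this form, with $\zeta=(A^{1/2}x,v)$ and $e=(A^{-1/2}q,0)$.

Let $s^0$ be the process obtained when $w=0$ and $\zeta_0$ is standard Gaussian. It is stationary and Gaussian, with covariance $R(t)=\langle e,\exp(tQ)e\rangle$ for $t\ge0$. By variation of constants, the law of $(s_t)$ is obtained by solving
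\begin{equation}\label{volterra}
s_t=s^0_t+\int_0^tR'(t-u)\,w'(s_u)\,du
\end{equation}
and reweighting by a constant multiple of $\exp(-w(s_0^0))$. This description involves only $R$ and $w$. We may therefore compute $\Delta$ in any system (\ref{general}) with the same $R$.

\emph{Step 2: another system.} Write $s^0$ as the sum of three independent stationary Gaussian processes, with spectral densities $\theta\rho_l$, $S_2\mathbf 1_{|\xi|\le2}$ and $S_2\mathbf 1_{|\xi|>2}$. In the spectral representations of the last two, replace $e^{i\xi t}$ by $e^{ih_N(\xi)t}$. Here $h_N$ is odd and takes finitely many values, $|h_N(\xi)|\le|\xi|$, and $h_N(\xi)\to\xi$. This leaves $s_0^0$ unchanged. As $N\to\infty$, the modified $s^0_t$ converges in $L^2$ and the modified $R'$ converges, both uniformly on bounded time intervals. By (\ref{volterra}) and Gr\"onwall's lemma, the modified $\Delta(t)$ converges for each $t$. It suffices to prove the lemma for fixed $N$, with a constant that does not depend on $N$.

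The second and third processes are now finite sums of harmonic oscillations. They equal $\langle e_i,\exp(tJ_i)\zeta_0^{(i)}\rangle$ for $i=2,3$, with skew-symmetric matrices $J_i$ and standard Gaussian vectors $\zeta_0^{(i)}$. By (\ref{split}),
\begin{equation}\label{moments}
\|J_2^je_2\|\le2^{j-1}\quad(j\ge1),\qquad\|e_3\|^2\le\gamma .
\end{equation}

The first process has the law of the $l$-th derivative of the stationary solution $\varphi$ of $(1+d/dt)^{2l}\varphi=\sqrt{2\pi\theta}\,\dot B$. A linear change of variables makes $(\varphi,\dots,\varphi^{(2l-1)})$ standard Gaussian. It then solves
$$d\zeta^{(1)}=(J_1-\sigma\sigma^\top)\zeta^{(1)}dt+\sqrt2\,\sigma\,dB_t,$$
with $J_1$ skew-symmetric, $\sigma\in\R^{2l}$ and $B$ scalar. Write $\varphi^{(l)}=\langle e_1,\zeta^{(1)}\rangle$. This process is differentiable, so $\langle e_1,\sigma\rangle=0$. The system is controllable, so the vectors $J_1^j\sigma$ span $\R^{2l}$. Hence there is a least $r\ge1$ with $\alpha:=\langle e_1,J_1^r\sigma\rangle\ne0$. The objects $J_1,\sigma,e_1,r,\alpha$ depend only on $l$.

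Put $J:=J_1\oplus J_2\oplus J_3$ and $e:=e_1+e_2+e_3$. From now on we use (\ref{general}) with $Q=J-\sigma\sigma^\top$ and $\Sigma=\sqrt2\sigma$. Write $\partial_y$ for the derivative in a fixed direction $y$. The generator is
$$\cG=\langle J(\zeta+w'(s)e),\nabla\rangle-\partial_\sigma^*\partial_\sigma,\qquad\partial_\sigma^*=-\partial_\sigma+\langle\sigma,\zeta\rangle,$$
and its Dirichlet form is $\|\partial_\sigma\phi\|_2^2$.

\emph{Step 3: a corrector for the first two blocks.} Put
$$\bar e:=e_1+e_2,\qquad\bar s:=\langle\bar e,\zeta\rangle,\qquad\cA:=\langle J(\zeta+w'(\bar s)\bar e),\nabla\rangle .$$
In this step a star denotes the formal adjoint for the weight $\exp(-\|\zeta\|^2/2-w(\bar s))$. Thus $\cA^*=-\cA$ and $\partial_y^*=-\partial_y+\langle y,\zeta\rangle+\langle y,\bar e\rangle w'(\bar s)$. For $y=\sigma$ this agrees with Step 2.

Let $\mathcal Y$ consist of the vectors $J^j\sigma$, $j\ge0$, and $J^j\bar e$, $j\ge1$. Let $\mathcal P$ be the algebra of polynomials in $\cos\bar s$, $\sin\bar s$ and the linear forms $\langle y,\zeta\rangle$, $y\in\mathcal Y$. We have
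$$\cA\bar s=-\langle J\bar e,\zeta\rangle,\qquad\cA\langle y,\zeta\rangle=-\langle Jy,\zeta\rangle+\langle y,J\bar e\rangle w'(\bar s).$$
So $\mathcal P$ is preserved by $\cA$, and by $\partial_y$ and $\partial_y^*$ for $y\in\mathcal Y$.

These operations produce coefficients that are bounded uniformly in $N,m,\gamma$ and $a$. Indeed, (\ref{moments}) bounds the norm of each vector in $\mathcal Y$ in terms of $j$ and $l$. The norm of $\bar e$ is not bounded, but $\bar e$ enters the coefficients only through
$$\langle J^j\sigma,\bar e\rangle=\langle J^j\sigma,e_1\rangle,\qquad\langle J\bar e,\bar e\rangle=0,\qquad\langle J^j\bar e,\bar e\rangle=-\langle J^{j-1}\bar e,J\bar e\rangle\quad(j\ge2).$$

Consider vector fields $Y$ that are finite combinations of the $\partial_y$, $y\in\mathcal Y$, with coefficients in $\mathcal P$. Call $Y$ \emph{absorbed} if for every $h\in\mathcal P$ there are $\chi,g\in\mathcal P$ with $Y^*h=\cA\chi+\partial_\sigma^*g$. The field $\partial_\sigma$ is absorbed. If $Y$ and $Y'$ are absorbed, then so are $[Y,\cA]$ and $[Y,Y']$, because
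$$[Y,\cA]^*h=Y^*(\cA h)-\cA(Y^*h),\qquad[Y,Y']^*h=Y'^*(Y^*h)-Y^*(Y'^*h).$$
Now
$$[\partial_y,\cA]=\partial_{Jy}+\langle y,\bar e\rangle\,w''(\bar s)\,\partial_{J\bar e}.$$
By induction and the minimality of $r$, the fields $\partial_{J^j\sigma}$ with $j\le r$ are absorbed. Taking $y=J^r\sigma$, we find that
$$[\partial_y,[\partial_y,\cA]]=\alpha^2w'''(\bar s)\,\partial_{J\bar e}=\alpha^2a\sin\bar s\;\partial_{J\bar e}$$
is absorbed too. Its adjoint maps $h=\sin\bar s$ to
$$\alpha^2a\sin^2\bar s\;\langle J\bar e,\zeta\rangle=-\tfrac12\alpha^2a\,\cA(\bar s-\sin\bar s\cos\bar s).$$
Consequently there are $\chi,g\in\mathcal P$ with
\begin{equation}\label{corrector}
\cA(a\bar s-\chi)=\partial_\sigma^*g .
\end{equation}
They were built by a number of operations that depends only on $l$, and we never divided by $a$. The invariant law of Step 2 is at most $\exp(2)$ times the standard Gaussian law. Therefore $\chi$, $g$, $\partial_\sigma\chi$ and $\partial_{J\bar e}\chi$ have $L^4$ norms at most $C$.

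\emph{Step 4: the displacement.} Put $\phi:=a\bar s-\chi$. It does not depend on the third block, and $\partial_\sigma\bar s=\partial_{J\bar e}\bar s=0$. By (\ref{corrector}),
$$\cG\phi=\partial_\sigma^*(g+\partial_\sigma\chi)+\mathcal R,\qquad\mathcal R:=-\big(w'(s)-w'(\bar s)\big)\partial_{J\bar e}\chi .$$
Since $s-\bar s=\langle e_3,\zeta\rangle$, (\ref{moments}) gives $\|s-\bar s\|_2^2+\|\mathcal R\|_2^2\le C\gamma$. Apply It\^o's formula to $\phi(\zeta_t)$. The martingale part has second moment $2t\|\partial_\sigma\chi\|_2^2\le Ct$. The time integral of $\partial_\sigma^*(g+\partial_\sigma\chi)$ has second moment at most $Ct$, by Lemma \ref{lem_var}(b). The time integral of $\mathcal R$ has second moment at most $C\gamma t^2$. Finally $\|as-\phi\|_2\le C$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm_worst}}\label{sec_worst}

Let $\gamma=\sqrt m+G$ and $T=m^{-1/2}$. Take a centered $g_0\in\mathcal C$ and put $g_t=P_tg_0$. Then
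$$\partial_tg-\langle v,\nabla_xg\rangle+\langle\nabla U_0,\nabla_vg\rangle=-\langle\nabla W,\nabla_vg\rangle+\gamma\big(\Delta_vg-\langle v,\nabla_vg\rangle\big).$$
The $\|\cdot\|_{-1}$ norm of the right-hand side is at most $(G+\gamma)\|\nabla_vg\|_{L^2(dt\otimes\pi_0)}$. The supremum of $d\pi/d\pi_0$ is at most $e^{2a}$ times its infimum, and each $g_t$ is centered under $\pi$. Theorem \ref{thm_clw} therefore gives, with norms in $L^2(\pi)$,
$$T\|g_T\|_2^2\le\int_0^T\|g_t\|_2^2\,dt\le Ce^{2a}\frac{\gamma^2}m\int_0^T\|\nabla_vg_t\|_2^2\,dt=Ce^{2a}\frac\gamma{2m}\big(\|g_0\|_2^2-\|g_T\|_2^2\big).$$
Thus $\|g_T\|_2^2\le(1+ce^{-2a}\sqrt m/\gamma)^{-1}\|g_0\|_2^2$. Iteration yields $\trel\le Ce^{2a}\gamma/m$, which is the upper bound.

By (\ref{scale}), the lower bound depends on $m$ and $G$ only through $G/\sqrt m$. If this ratio is at most $1$, take a Gaussian and use (\ref{trivial}). Otherwise rescale so that $m<1$ and $G=m^{1/4}$. Theorem \ref{thm_cos}, with $\varepsilon=1/4$ and $K=G$, gives a potential in the class with $\tmix\ge ca^2G/m$ for all $\gamma$. \qed

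\subsection{Proof of Theorem \ref{thm_dim}}\label{sec_dim}

\subsubsection{Dimension one}

We test the equation only against particles that are fast enough to pass over $W$. By scaling and adding constants, assume $m=\gamma=1$, $0\le W\le2a$ and $\int e^{-U}=1$. Constants here depend on $a$ only.

Let $g=P_tg_0$ with $g_0\in\mathcal C$ centered. Let $\bar g(t,x)$ and $j(t,x)$ be the Gaussian averages in $v$ of $g$ and of $\partial_vg$. Averaging the equation $\partial_tg=\cL g$ gives
\begin{equation}\label{mass}
e^{-U}\partial_t\bar g=\partial_x(e^{-U}j).
\end{equation}
Fix a smooth function $h$ with support in $(2a+1,2a+2)$ and integral $1/2$, and put
$$\eta(x,v):=\operatorname{sgn}(v)\,h\big(v^2/2+W(x)\big).$$
This function is smooth and vanishes unless $2\le v^2\le4a+4$. Both $\eta$ and $\partial_v\eta$ are bounded by $C$, and
$$\int\eta\,dv=0,\qquad\int v\eta\,dv=1,\qquad v\,\partial_x\eta=W'\,\partial_v\eta .$$
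Integrate $\partial_tg=\cL g$ against $\eta\,dv$. By the last identity, the terms containing $W'$ cancel. What remains is
\begin{equation}\label{flux}
\partial_tr_1=\partial_x(\bar g+r_2)-U_0'r_3-r_4,
\end{equation}
where
$$r_1=\int\eta(g-\bar g)\,dv,\quad r_2=\int v\eta(g-\bar g)\,dv,\quad r_3=\int\eta\,\partial_vg\,dv,\quad r_4=\int(\partial_v\eta+v\eta)\,\partial_vg\,dv .$$
By the Cauchy--Schwarz and Gaussian Poincar\'e inequalities, $j$ and all the $r_i$ have $L^2(\pi)$ norm at most $C\|\partial_vg\|_2$. Also $\|r_1\|_2\le C\|g\|_2$.

Put $\psi(t,x):=e^{U_0(x)}\int_x^\infty\bar g\,e^{-U}$. It grows at most polynomially, because $\bar g$ is centered. It satisfies $U_0'\psi-\partial_x\psi=e^{-W}\bar g$, and (\ref{mass}) gives $\partial_t\psi=-e^{-W}j$. Integration by parts shows that
$$\int(U_0'\psi-\partial_x\psi)^2e^{-U_0}=\int\big((\partial_x\psi)^2+U_0''\psi^2\big)e^{-U_0}.$$
Since $U_0''\ge1$, it follows that $\|\psi\|_2+\|U_0'\psi\|_2\le C\|\bar g\|_2$.

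Let $I(t):=\int\psi r_1e^{-U_0}$. Then $|I|\le C\|g\|_2^2$, and by (\ref{flux}),
$$I'=\int\bar g(\bar g+r_2)e^{-U}-\int\big(U_0'\psi r_3+\psi r_4+e^{-W}jr_1\big)e^{-U_0}\ge\tfrac12\|\bar g\|_2^2-C\|\partial_vg\|_2^2 .$$
We also have $\frac d{dt}\|g\|_2^2=-2\|\partial_vg\|_2^2$ and $\|g\|_2^2\le\|\bar g\|_2^2+\|\partial_vg\|_2^2$. For small $c>0$, the quantity $\|g\|_2^2-cI$ is therefore comparable to $\|g\|_2^2$, and its derivative is at most $-\frac c2\|g\|_2^2$. This proves (i). \qed

\subsubsection{Dimension at least two}

Assume $m=1$ and $a\le1$. It suffices to treat $d=2$, since $W$ may depend on the first two coordinates only. Take $\delta>0$, and let $\tau$ and $W_1$ be given by Lemma \ref{lem_lorentz}. Put $W(x):=W_1(x/h)$, where $h$ is small and $T/(h\tau)$ is an integer. Start (\ref{under}) from $\pi$. The process $(Y_t,\widetilde V_t):=(X_{ht}/h,V_{ht})$ satisfies
$$dY_t=\widetilde V_t\,dt,\qquad d\widetilde V_t=-\nabla W_1(Y_t)\,dt-h(\gamma V_{ht}+X_{ht})\,dt+\sqrt{2\gamma h}\,d\widetilde B_t$$
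for a Brownian motion $\widetilde B$. Let $y$ solve $\ddot y=-\nabla W_1(y)$ with the same initial data, and fix $\Gamma<\infty$. By stationarity and Gr\"onwall's lemma, $\|Y_\tau-y_\tau\|_2\to0$ as $h\to0$, uniformly in $\gamma\le\Gamma$.

For small $h$, the law of $Y_0$ modulo the periods of $W_1$ is at most $2e$ times the uniform law. Hence $\|X_{h\tau}-X_0\|_2\le3\delta h\tau$. Stationarity and the triangle inequality give $\|X_T-X_0\|_2\le3\delta T$ for all $\gamma\le\Gamma$. For $\gamma>\Gamma$, Lemma \ref{lem_var}(b) gives $\|X_T-X_0\|_2^2\le36T/\Gamma$.

The first coordinate of $X_0$ has density at most $e$. Choose $\delta$ small, then $\Gamma$ large, and then $h$ small. Lemma \ref{lem_mix} yields $\tmix\ge T$ for every $\gamma>0$, which proves (ii). \qed

\section{Technical lemmas}\label{sec_tech}

\begin{lemma}\label{lem_var}
Let $(\zeta_t)$ be a stationary solution of (\ref{under}) or (\ref{general}), or its time reversal. Let $\cG$ be its generator and put $\cE(u):=-(u,\cG u)$.
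\begin{enumerate}
\item[(a)] If $u$ is in the domain of $\cG$, then $E[(\int_0^t\cG u(\zeta_r)\,dr)^2]\le8\|u\|_2^2+4t\cE(u)$.
\item[(b)] If $g\in L^2$ and $(g,\phi)^2\le D\,\cE(\phi)$ for all $\phi\in\mathcal C$, then $E[(\int_0^tg(\zeta_r)\,dr)^2]\le18Dt$.
\end{enumerate}
\end{lemma}
\begin{proof}
The integral in (a) equals $u(\zeta_t)-u(\zeta_0)$ minus a martingale with second moment $2t\cE(u)$. The hypothesis of (b) extends from the core to the whole domain. For $u:=(t^{-1}-\cG)^{-1}g$ it gives
$$t^{-1}\|u\|_2^2+\cE(u)=(g,u)\le\sqrt{D\,\cE(u)},$$
so the left-hand side is at most $D$. Now write $g=t^{-1}u-\cG u$ and use (a).
\end{proof}

For (\ref{under}), the form is $\cE(u)=\gamma\|\nabla_vu\|_2^2$.

\begin{lemma}\label{lem_mix}
Let $\Psi$ be a real function on $\R^{2d}$ whose law under $\pi$ has density at most $1/\ell$. If the stationary solution of (\ref{under}) satisfies $\|\Psi(X_t,V_t)-\Psi(X_0,V_0)\|_2\le\ell/100$, then $\tmix\ge t$. In particular, if $d\ge2$, then $\tmix\ge c/\gamma$ with an absolute constant $c$.
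\end{lemma}
\begin{proof}
Let $H$ be the set where $\Psi$ exceeds its median. To be in $H$ at time $0$ but not at time $t$, $\Psi$ must either start within $\ell/20$ above the median or move by at least $\ell/20$. This has probability at most $0.05+0.04$. Hence $\mu:=2\cdot\mathbf 1_H\pi$ satisfies $\mu P_t(H)-\pi(H)\ge0.32$. The distance to $\pi$ is non-increasing in time, so $\tmix\ge t$.

For the last claim take $\Psi=U(x)+\|v\|^2/2$. Its density is at most $C/\sqrt d$, because the density of $\|v\|^2/2$ obeys this bound and $v$ is independent of $x$. Since $\cL\Psi=\gamma(d-\|v\|^2)$, It\^o's formula bounds the mean square increment by $4d(\gamma^2t^2+\gamma t)$.
\end{proof}

\begin{lemma}\label{lem_long}
For the stationary solution of (\ref{under}), put $\Delta(t):=E[\langle q,X_t-X_0\rangle^2]$ and $D:=\frac{\gamma^2}2\int_0^\infty e^{-\gamma t}\Delta(t)\,dt$. Then $\Delta(t)\le CD(t+1/\gamma)$, with an absolute constant $C$.
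\end{lemma}
\begin{proof}
Let $g:=\langle q,v\rangle$ and $u:=(\gamma-\cL)^{-1}g$. We have $\Delta''(t)=2(g,P_tg)$ and $\Delta(0)=\Delta'(0)=0$, so
$$D=(g,u)=\gamma\|u\|_2^2+\cE(u).$$
Put $\tilde u(x,v):=u(x,-v)$. Reversing the velocity exchanges $\cL$ and $\cL^*$, so $(\gamma-\cL^*)\tilde u=-g$. Therefore
$$2g=\gamma(u-\tilde u)-\cL u+\cL^*\tilde u .$$
Apply Lemma \ref{lem_var}(a) to the process and to its time reversal. The time integrals of the last two terms have second moments at most $8D/\gamma+4Dt$. The first term is odd in $v$, so the Gaussian Poincar\'e inequality gives
$$\big(\gamma(u-\tilde u),\phi\big)^2\le4\gamma^2\|u\|_2^2\|\nabla_v\phi\|_2^2\le4D\,\cE(\phi).$$
Lemma \ref{lem_var}(b) completes the proof.
\end{proof}

\begin{lemma}\label{lem_lorentz}
For all $a,\delta>0$ there are $\tau>0$ and a smooth function $W_1:\R^2\to[0,a]$, periodic with a square cell, with the following property. If $y_0$ is uniform on the cell, $\dot y_0$ is an independent standard Gaussian vector and $\ddot y=-\nabla W_1(y)$, then $\|y_\tau-y_0\|_2\le\delta\tau$.
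\end{lemma}
\begin{proof}
We follow Gallavotti's argument \cite{ga,sp}. Let $b:\R^2\to[0,1]$ be smooth and radial, zero outside the unit disc, and with negative radial derivative for $0<\|x\|<1$. A particle with speed $u>0$ and impact parameter $p\in(-1,1)\setminus\{0\}$ crosses the repulsive potential $ab$ in finite time. It is deflected through an angle $\vartheta(u,p)$, which is odd in $p$ and satisfies $0<|\vartheta|<\pi$.

Consider the random flight of speed $u$ that turns at rate $2u$ through the angle $\vartheta(u,p)$, with $p$ uniform on $(-1,1)$. Its velocity autocorrelation is $u^2e^{-\nu(u)t}$, where $\nu(u)=u\int_{-1}^1(1-\cos\vartheta)\,dp>0$. By dominated convergence we can fix $\tau$ so that its mean square displacement at time $\tau$, averaged over a standard Gaussian initial velocity, is less than $\delta^2\tau^2$.

Let $(c_j)$ be a Poisson process in the plane with intensity $1/r$, and consider the potential
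\begin{equation}\label{poisson}
a\Big(1-\prod_j\big(1-b((x-c_j)/r)\big)\Big).
\end{equation}
Start a particle at the origin with a given velocity of norm $u$. Times $0<t_1<\dots<t_k<\tau$ and impact parameters $p_1,\dots,p_k$ successively determine $k$ centers, together with a path that enters the $j$-th disc of radius $r$ at time $t_j$. This change of variables is block triangular, with Jacobian $(ur)^k$.

For almost every choice of times and parameters, the polygon obtained as $r\to0$ passes through each vertex only once. Indeed, once the angles are fixed, a second passage imposes a non-trivial linear relation on the side lengths. For small $r$, the path is then the true trajectory among these $k$ discs. Its length is at most $u\tau$, so the probability that no other Poisson point lies within distance $r$ of it is at least $e^{-2u\tau-\pi r}$.

By the Mecke formula and Fatou's lemma, for every bounded continuous $\phi\ge0$,
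$$\liminf_{r\to0}E[\phi(y_\tau)]\ge\sum_{k\ge0}u^ke^{-2u\tau}\int\phi(\text{endpoint of the polygon})\,dt_1\cdots dt_k\,dp_1\cdots dp_k .$$
The right-hand side is the expectation for the random flight. Applying the inequality also to $\sup\phi-\phi$, we get convergence in law.

Conservation of energy gives $\|y_\tau-y_0\|^2\le\tau^2(u^2+2a)$. By dominated convergence there is therefore an $r$ for which the mean square displacement, averaged over the velocity and the Poisson points, is less than $\delta^2\tau^2$. By the same bound, this remains true if the Poisson process is replaced by the periodic extension of its restriction to a large square centered at the origin. The law of that extension is translation invariant, so the starting point may be taken uniform on the square. Some realization of (\ref{poisson}) then has the required property.
\end{proof}

\subsection{Dependence of the constants and scope of the results}

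The constants in Theorems \ref{thm_cos} and \ref{thm_worst} do not depend on $d$, $\beta$, $m$ or $\gamma$. We have not tracked how $c(\varepsilon)$ depends on $\varepsilon$. The two bounds in Theorem \ref{thm_worst} match for each fixed $a$, but not uniformly as $a\to0$. The examples of Theorem \ref{thm_cos} have dimension at least of order $\kappa^2$. In a fixed dimension $d\ge2$, Theorem \ref{thm_dim} shows that the loss is unbounded but does not give its rate. All the results concern the diffusion (\ref{under0}) with constant scalar friction. This is the small-step limit of SGHMC, and it is the process with which the algorithm is compared in \cite{cr,ggz}.

\end{document}
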